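\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Error Exponents for Cooling through a Markovian Subsystem with Fast Unitary Control}
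\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a noiseless quantum register which is cooled through a finite dimensional subsystem with an arbitrary fixed Lindblad generator. We assume fast and full unitary control, and we allow a noiseless workspace which starts in a pure state and has to be cooled along with the register. Uniformly in the initial state, and to exponential order in the available time $t$, we determine the largest probability of ending in a subspace of dimension $k$ and, provided that $k/t$ is large, the smallest probability of missing it. The generator enters only through the maximal rates at which it can lower the R\'enyi entropies. For orders at least $1/2$ these rates are given by convex optimization problems on the subsystem. For smaller orders their definition involves an ancilla, which we remove for generators consisting of jumps between levels and dephasing. For such generators permutation pulses attain the optimal exponents.
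\end{abstract}

\noindent\textbf{Key words.} Reduced control system, Lindblad equation, optimal cooling, error exponent, majorization

\smallskip
\noindent\textbf{MSC codes.} 81Q93, 93B03, 81S22, 60F10, 94A17

\section{Introduction}

\subsection{Motivation}

Unitary control cannot change the spectrum of a quantum state, so the speed of cooling is limited by the dissipative drift. Malvetti, Dirr, vom Ende and Schulte-Herbr\"uggen~\cite{Red} showed that fast controls can be factored out. What remains is a reduced control system on the eigenvalues, in which majorization acts as a resource. A main purpose of this reduction is to find out how well one can cool in a given time~\cite{Cool,Mal}.

The reduced system still has one coordinate for every level, and the optimal solutions obtained from it in~\cite{STK,Mal} concern at most four levels. For a register of many qubits, one of which is dissipative, explicit protocols are given in~\cite{BWS}. Algorithmic cooling treats complete resets of the dissipative part and the limit of infinitely many steps~\cite{SMW,Clivaz}, while speed limits such as those in~\cite{UK,LAMA} give one-sided bounds. For many uses of a quantum channel with vanishing error, the entropy that can be removed per use is known~\cite{NGP,FBB}, and the threshold $c$ below is the infinitesimal version of that quantity. In this paper we ask how the optimal \emph{error} depends on the time. We answer this to exponential order for a large noiseless register coupled to an arbitrary Markovian subsystem, which we call the \emph{port}.

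Here is a simple instance. A register of $N$ maximally mixed qubits is to be reset through a port qubit which decays at unit rate. We may borrow further qubits in their ground state, but they count as part of the register in the end. We tolerate about $2\log_2N$ qubits that are not reset. Suppose that the available time is $12N$. If the qubits are swapped into the port one by one, each stays excited with probability $e^{-12}/2$, so for large $N$ the reset fails with probability close to one.

A better strategy arranges the levels in groups of three, numbered $i=1,2,\ldots$, and lets one level of group $i$ decay into group $\lceil i/2\rceil$. If each group is shuffled quickly, the number $i$ is halved at rate $1/3$, and about $N$ halvings are needed. A Poisson tail estimate suggests the error
\[
e^{-(3-2\log2)N+o(N)} .
\]
We will see that this error can be achieved, and that no time-dependent Hamiltonian achieves a better exponent.

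In general the answer is expressed by one function $g$, where $g(\theta)/\theta$ is the maximal rate at which the drift can lower the R\'enyi entropy of order $1/(1+\theta)$. Suppose that a maximally mixed state on $j$ levels is to be steered into $k$ levels in time $t$, where $t^{-1}\log(j/k)$ tends to a positive limit and $k/t\to\infty$. With fast unitary control and a noiseless workspace, the optimal error is
\begin{equation}\label{eq:intro}
\exp\Big(-\sup_{\theta\geq0}\big[\,t\,g(\theta)-\theta\log(j/k)\,\big]+o(t)\Big).
\end{equation}
The optimal probability of success is given by the same expression with $-1\leq\theta\leq0$. Theorem~\ref{thm:main} extends both statements to all initial states.

Formula~\eqref{eq:intro} has the shape of the error exponents of information theory, with $g$ in the role of Gallager's function~\cite{Gallager,CK}, and several of our tools come from that field. The difficult half is the lower bound on the error, which has to hold against arbitrarily fast coherent controls. We prove it by adapting the R\'enyi order from one time interval to the next. A similar idea appears in Augustin's approach to the sphere packing bound with feedback~\cite{Nak}, and our rule for choosing the order is Blackwell's~\cite{Blackwell}. What makes it applicable here is a speed limit for a truncated evolution under which the rank grows in a controlled way. Our protocols relabel levels multiplicatively, much as asymmetric numeral systems do~\cite{Duda}.

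\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and lists the trace inequalities we use.

Section~\ref{sec:systems} introduces the cooling problem, its reduced form, and the function $g$. Elementary properties of $g$ are proved in Appendix~\ref{app:g}.

The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:main}. The proof is divided into speed limits, see Propositions~\ref{prop:conv-succ} and~\ref{prop:conv-err}, and matching protocols, see Propositions~\ref{prop:ach-err} and~\ref{prop:ach-succ}.

In Section~\ref{sec:consequences} we derive the exponents for product states and for the maximal purity, compare coherent controls with permutations, and show that our assumptions cannot simply be dropped.

Section~\ref{sec:example} returns to the example above.

\subsection{Lindblad Generators and Trace Inequalities}\label{sec:prelim}

Throughout, $L$ is a Lindblad generator on the port $\C^n$,
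\[
L(\rho)=-i[H_0,\rho]+\Psi(\rho)-\tfrac12(\Gamma\rho+\rho\Gamma),\qquad
\Psi(\rho)=\sum_{l=1}^rV_l\rho V_l^*,\qquad \Gamma=\sum_{l=1}^rV_l^*V_l .
\]
We put $\gamma=\max\{1,\|\Gamma\|,\|\Psi(\id)\|\}$. The same symbols denote the extensions to $\C^n\otimes\C^m$ which act trivially on the second factor. A state is \emph{faithful} if it is positive definite, and logarithms are natural. For a non-negative vector $\nu$ we write $\|\nu\|_p=(\sum_a\nu_a^p)^{1/p}$, also when $0<p<1$, and $\rank\nu$ for the number of its non-zero entries. The parameters $\theta$ and $p$ are always related by
\[
p=1/(1+\theta).
\]
We need the following facts about positive definite matrices $A,B$.
\begin{enumerate}[(T1)]
\item If $0<p<1$ and $A\leq B$, then $A^p\leq B^p$ and $A^{p-1}\geq B^{p-1}$, see~\cite[Ch.~V]{Bhatia}.
\item If $0<p<1$, then $\tr(A+B)^p\leq\tr A^p+\tr B^p$, see~\cite[Ch.~IV]{Bhatia}.
\item For any matrix $V$, the function $A\mapsto\tr(A^{-\theta}VA^{1+\theta}V^*)$ is concave if $-1\leq\theta\leq0$, see~\cite{Lieb}, and convex if $0\leq\theta\leq1$, see~\cite{Ando}.
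\end{enumerate}
We also use the minimax theorem for a continuous convex-concave function on a product of convex sets, one of which is compact~\cite{Sion}.

\section{Control Systems}\label{sec:systems}

We study the control system
\begin{equation}\label{eq:full}\tag{\sf A}
\rho'(t)=-i[H(t),\rho(t)]+L(\rho(t))
\end{equation}
on the states of $\C^n\otimes\C^m$, under two assumptions.
\begin{enumerate}[(I)]
\item\label{it:fast} The control is fast and full: $H$ is any locally integrable Hermitian matrix function.
\item\label{it:work} A noiseless workspace is available: we may enlarge $m$, padding the initial state with zeros.
\end{enumerate}
Let $\nu$ be the spectrum of $\rho(0)$ and let $\Pi$ be an orthogonal projection of rank $k$. The \emph{optimal error} is
\[
\err(\nu,t,k)=\inf\big(1-\tr(\Pi\rho(t))\big),
\]
where the infimum is over all controls and all sufficiently large $m$. For fixed $m$ we write $\err_m$. The rank $k$ refers to the whole space, so the workspace cannot serve as a sink for entropy. For example, if the second factor consists of qubits and $k=n2^l$, the task is to reset all but $l$ of them.

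\subsection{Reduced Control System}\label{sec:reduced}

For a unitary $U$ on $\C^n\otimes\C^m$, the induced vector field on $\R^{nm}$ is the Markov generator
\[
X_U=J_U-\diag(\Gamma_U),\qquad (J_U)_{ab}=\sum_l|(U^*V_lU)_{ab}|^2,\qquad(\Gamma_U)_a=(U^*\Gamma U)_{aa}.
\]
Let $\mf X_m$ be the set of all $X_U$. The relaxed reduced control system is
\begin{equation}\label{eq:relaxed}\tag{\sf C}
\nu'(t)=X(t)\nu(t),\qquad X(t)\in\conv\mf X_m\ \text{ measurable}.
\end{equation}
For $t>0$, the closure of the reachable set of~\eqref{eq:full} at time $t$ consists exactly of the states whose spectrum lies, up to order, in the closure of the reachable set of~\eqref{eq:relaxed}. This is~\cite[Prop.~4.3]{Red}, see also~\cite[Thm.~2.4]{Cool}. Hence
\begin{equation}\label{eq:value}
\err_m(\nu,t,k)=\inf_P\ \min_{|S|=k}\ \sum_{a\notin S}(P\nu)_a ,
\end{equation}
where $P$ runs over the propagators of~\eqref{eq:relaxed} for time $t$. These are stochastic matrices. We use~\eqref{eq:value} as the definition when $t=0$ or when $\nu\geq0$ is not normalized.

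The set $\mf X_m$ is invariant under conjugation by permutations. We may therefore permute the entries of $\nu$, which we call \emph{levels}, at finitely many times without changing~\eqref{eq:value}. Moreover $\mf X_m\oplus\mf X_{m'}\subseteq\mf X_{m+m'}$, so different controls can be run in parallel on disjoint groups of levels. In particular, a group of $n$ levels which carries its own element of $\mf X_1$ keeps its total weight. We call such a group a \emph{cell}.

\begin{lemma}\label{lem:value}
The following statements hold.
\begin{enumerate}[(i)]
\item As a function of $\nu\geq0$, $\err_m(\nu,t,k)$ is continuous, concave, positively homogeneous, permutation invariant, and non-decreasing in each entry.
\item If $\mu$ is the diagonal and $\nu$ the spectrum of a positive semidefinite matrix, then $\err_m(\mu,t,k)\geq\err_m(\nu,t,k)$.
\item $\err_m(\nu,t+h,k)=\inf_P\err_m(P\nu,t,k)$, where $P$ runs over the propagators for time $h$.
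\end{enumerate}
\end{lemma}

\begin{proof}
(i): By~\eqref{eq:value} the function is the infimum of a permutation invariant family of linear functionals with coefficients in $[0,1]$. (ii): By Schur's theorem $\mu$ is a convex combination of permutations of $\nu$, so (i) applies. (iii): Split the control at time $h$.
\end{proof}

Part (ii) is the form in which we need the simulation principle of~\cite[Thm.~5.3]{Red}.

The decreasingly ordered probability vectors form a simplex inside a Weyl chamber. Its vertices are the \emph{flat} vectors $f_j=(\frac1j,\ldots,\frac1j,0,\ldots,0)$. From now on the initial spectrum $\nu$ is ordered, and we denote its barycentric coordinates by $\pi_j$:
\begin{equation}\label{eq:bary}
\nu=\sum_j\pi_jf_j,\qquad\pi_j=j(\nu_j-\nu_{j+1}).
\end{equation}

\subsection{The Cooling Function}

Let $\omega=U\diag(\omega_a)U^*$ be a faithful state on $\C^n\otimes\C^m$. For $\theta\in\R$ set
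\begin{equation}\label{eq:g-omega}
g(\theta,\omega)=-\tr\big(\omega^{-\theta}L(\omega^{1+\theta})\big)=\sum_{a,b}(J_U)_{ab}\,\omega_b\Big(1-\big(\omega_b/\omega_a\big)^\theta\Big).
\end{equation}
The \emph{cooling function} of $L$ is
\[
g(\theta)=\sup_{m,\omega}g(\theta,\omega)\quad(\theta\geq0),\qquad\qquad g(\theta)=\inf_{m,\omega}g(\theta,\omega)\quad(-1\leq\theta\leq0).
\]
If $\sigma>0$ and $\theta>-1$, then
\begin{equation}\label{eq:escort}
\tr\big(\sigma^{p-1}L(\sigma)\big)=-g\big(\theta,\sigma^p/\tr\sigma^p\big)\,\tr\sigma^p .
\end{equation}
Thus $g(\theta)/\theta$ is the maximal rate of decrease of the R\'enyi entropy of order $p$. For the von Neumann entropy the corresponding rate is
\[
c=\sup\{\tr(L(\omega)\log\omega):\omega\text{ is a faithful state on }\C^n\}.
\]
Finally we define the two transforms
\[
I^+(z)=\sup_{\theta\geq0}\,[g(\theta)-\theta z],\qquad\qquad I^-(z)=\sup_{-1\leq\theta\leq0}[g(\theta)-\theta z].
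\]

\begin{proposition}\label{prop:g}
The following statements hold.
\begin{enumerate}[(i)]
\item For $|\theta|\leq1$ it suffices to take $m=1$ in the definition of $g(\theta)$. The function $g(\theta,\cdot)$ is convex for $-1\leq\theta\leq0$ and concave for $0\leq\theta\leq1$.
\item On $[-1,0]$ the function $g$ is concave and continuous. On $(0,\infty)$ we have $0\leq g\leq\gamma$, and $g(\theta)/\theta$ is non-increasing with supremum $c\leq\gamma$. Moreover $c>0$ if and only if $L(\id)\neq0$.
\item $I^+$ is non-increasing. It is infinite on $(-\infty,0)$, it is continuous and at most $\gamma$ on $[0,\infty)$, and it vanishes exactly on $[c,\infty)$.
\item $I^-$ is non-decreasing and $1$-Lipschitz, and it vanishes exactly on $(-\infty,c]$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:g}.

\begin{remark}
By (i), $I^-$ is determined by convex problems on $n\times n$ matrices. By (ii) the same holds for $I^+(z)$ when $z\geq g(1)$, since values $\theta>1$ then do not contribute. For general $L$ and $\theta>1$ we do not know whether the ancilla $\C^m$ can be omitted. Proposition~\ref{prop:toy} gives a class of generators for which it can.
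\end{remark}

\section{Optimal Error}\label{sec:main}

Our main result determines the optimal error at the vertices $f_j$. It also shows that, to exponential order, the optimal error is affine on the simplex which they span.

\begin{theorem}[Optimal cooling]\label{thm:main}
Let $L$ be any Lindblad generator, assume~\ref{it:fast} and~\ref{it:work}, and let $\delta>0$. There is $t_0$, depending only on $L$ and $\delta$, such that the following holds for all $t\geq t_0$, all $k\geq1$ and all initial spectra $\nu$. Let $\pi_j$ be as in~\eqref{eq:bary} and put $z_j=t^{-1}\log(j/k)$. Then
\begin{equation}\label{eq:main-succ}
e^{-\delta t}\sum_j\pi_je^{-tI^-(z_j)}\ \leq\ 1-\err(\nu,t,k)\ \leq\ \sum_j\pi_je^{-tI^-(z_j)} .
\end{equation}
If $k\geq t_0t$, then also
\begin{equation}\label{eq:main-err}
e^{-\delta t}\sum_j\pi_je^{-tI^+(z_j-\delta)}\ \leq\ \err(\nu,t,k)\ \leq\ e^{\delta t}\sum_j\pi_je^{-tI^+(z_j+\delta)} .
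\end{equation}
The first inequality in~\eqref{eq:main-err} holds without the condition on $k$.
\end{theorem}

The shifts by $\delta$ in~\eqref{eq:main-err} account for the jump of $I^+$ at $0$. The proof occupies the rest of this section.

\subsection{Speed Limits}

Here $m$ and $k$ are fixed, and we abbreviate $\err_m(\nu,t,k)$ by $\err_m(\nu,t)$. No constant will depend on $m$ or $k$. The bound on the probability of success is immediate.

\begin{proposition}\label{prop:conv-succ}
Let $-1\leq\theta\leq0$. Every non-negative solution of~\eqref{eq:relaxed} satisfies $\|\nu(t)\|_p\leq e^{-tg(\theta)}\|\nu(0)\|_p$. For every probability vector $\nu$ we have
\[
1-\err_m(\nu,t)\leq k^{-\theta}e^{-tg(\theta)}\|\nu\|_p ,
\]
and in particular $1-\err_m(f_j,t)\leq e^{-tI^-(z_j)}$.
\end{proposition}

\begin{proof}
By continuity we may assume that $\theta>-1$ and that all entries are positive. Applying~\eqref{eq:escort} to $\sigma=U\diag(\nu)U^*$ shows that the derivative of $\log\|\nu\|_p$ along $X_U$ is at most $-g(\theta)$. The same then holds along convex combinations. By H\"older's inequality any $k$ entries of $\nu(t)$ sum to at most $k^{-\theta}\|\nu(t)\|_p$. Finally, $\|f_j\|_p=j^\theta$.
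\end{proof}

For $\theta>0$ the same computation gives a lower bound on $\|\nu(t)\|_p$. This does not bound the error, because for $p<1$ a tiny weight spread over very many levels can account for all of $\|\nu(t)\|_p$. Fast controls can produce such a spread in an arbitrarily short time. To exclude it we keep at most one jump per time step. The next lemma shows that the speed limit survives this truncation, uniformly in the dimension.

\begin{lemma}[Truncated speed limit]\label{lem:trunc}
Let $\theta>0$ and $h>0$. Every $\rho\geq0$ on $\C^n\otimes\C^m$ satisfies
\[
\tr\big(\rho+h\Psi(\rho)\big)^p\geq\tr\rho^p+ph\,\tr\Big(\rho^p\big(\Gamma-g(\theta)-2\gamma n^2(\gamma h)^p\big)\Big).
\]
\end{lemma}

\begin{proof}
By continuity assume that $\rho>0$. Summing over the $n^2$ clock and shift unitaries $W$ of the port, one of which is $\id$, gives
\[
\hat\rho:=\sum_WW\rho W^*=n\,\id\otimes\tr_{\C^n}\rho .
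\]
Hence $\rho\leq\hat\rho$ and $\Psi(\hat\rho)\leq\gamma\hat\rho$, and (T2) yields $\tr\hat\rho^p\leq n^2\tr\rho^p$. So $B=\gamma h\hat\rho$ satisfies
\begin{equation}\label{eq:B}
h\Psi(\rho)\leq B,\qquad\Psi(B)\leq\gamma B,\qquad\tr B^p\leq n^2(\gamma h)^p\tr\rho^p .
\end{equation}
Let $\sigma=\rho+B$. Since $\rho+s\Psi(\rho)\leq\sigma$ for $0\leq s\leq h$, (T1) gives
\[
\tr(\rho+h\Psi(\rho))^p-\tr\rho^p=p\int_0^h\tr\big((\rho+s\Psi(\rho))^{p-1}\Psi(\rho)\big)\,ds\geq ph\,\tr\big(\sigma^{p-1}\Psi(\rho)\big).
\]
We write $\Psi(\rho)=\Psi(\sigma)-\Psi(B)$ and estimate the two terms. By~\eqref{eq:escort}, followed by (T1) and (T2),
\[
\tr\big(\sigma^{p-1}\Psi(\sigma)\big)\geq\tr(\sigma^p\Gamma)-g(\theta)\tr\sigma^p\geq\tr(\rho^p\Gamma)-g(\theta)\big(\tr\rho^p+\tr B^p\big).
\]
By~\eqref{eq:B} and (T1),
\[
\tr\big(\sigma^{p-1}\Psi(B)\big)\leq\gamma\tr(\sigma^{p-1}B)\leq\gamma\tr B^p .
\]
The claim follows from $g(\theta)\leq\gamma$ and the last inequality in~\eqref{eq:B}.
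\end{proof}

We can now replace one time step of the reduced system by a step which increases the rank by a bounded factor.

\begin{lemma}\label{lem:step}
There are $C,h_*>0$, depending only on $L$, with the following property. For all $0<h\leq h_*$, $t\geq0$ and $\nu\geq0$ there is $\tilde\nu\geq0$ such that
\[
\err_m(\nu,t+h)\geq\err_m(\tilde\nu,t),\qquad\rank\tilde\nu\leq(r+1)\rank\nu,\qquad\|\tilde\nu\|_1\leq\|\nu\|_1,
\]
and $\|\tilde\nu\|_p\geq e^{-h(g(\theta)+Ch^p)}\|\nu\|_p$ for all $\theta>0$.
\end{lemma}

\begin{proof}
Put $\tilde h=h/(1+\gamma h)$. For a unitary $U$ define
\[
(\mu_U)_a=e^{-\gamma^2h^2/2}\big(1-\tilde h(\Gamma_U)_a\big)\nu_a,\qquad\rho_U=U\diag(\mu_U)U^*,
\]
and let $\tilde\nu_U$ be the spectrum of $\rho_U+\tilde h\Psi(\rho_U)$.

Let $P$ be a propagator for time $h$, and let $\bar X\in\conv\mf X_m$ be the time average of its generator. All matrices $X_U+\gamma\id$ have non-negative entries. Truncating the Dyson series therefore gives the entrywise inequality $P\geq e^{-\gamma h}(\id+h(\bar X+\gamma\id))$. Using $(1+x)e^{-x}\geq e^{-x^2/2}$ for $x\geq0$ we also have, entrywise,
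\[
e^{-\gamma h}\big(\id+h(X_U+\gamma\id)\big)\nu=e^{-\gamma h}(1+\gamma h)(\id+\tilde hX_U)\nu\geq(\id+\tilde hJ_U)\mu_U .
\]
The right-hand side is the diagonal of $U^*(\rho_U+\tilde h\Psi(\rho_U))U$. By Lemma~\ref{lem:value} it follows that
\[
\err_m(\nu,t+h)\geq\min_U\err_m(\tilde\nu_U,t).
\]
Let $\tilde\nu=\tilde\nu_U$ for a minimizing $U$. The rank bound is clear, and $\|\tilde\nu\|_1=\sum_a(1+\tilde h(\Gamma_U)_a)(\mu_U)_a\leq\|\nu\|_1$. By Lemma~\ref{lem:trunc},
\[
\|\tilde\nu\|_p^p\geq e^{-p\gamma^2h^2/2}\sum_a\nu_a^p\,\big(1-\tilde h(\Gamma_U)_a\big)^p\Big(1+p\tilde h\big((\Gamma_U)_a-g(\theta)-2\gamma n^2(\gamma h)^p\big)\Big).
\]
If $h\leq h_*:=(2\gamma(1+2n^2))^{-1}$, we may apply $1+x\geq e^{x-x^2}$, valid for $|x|\leq\frac12$, to both brackets. The terms linear in $(\Gamma_U)_a$ cancel. Since $\tilde h\leq h\leq h^p$ and $g(\theta)\geq0$, this proves the last claim.
\end{proof}

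After many such steps we return to a flat vector by keeping only one piece of the spectrum. Below, $x$ measures the entropy removed from that piece and $w$ the weight given up, both per unit time.

\begin{lemma}\label{lem:block}
For $0<\epsilon\leq1$ and $\theta_1>0$ there is $M>0$ with the following property. For every $0<\theta_0<\theta_1$ there is $s_0$ such that for all $s\geq s_0$, $t\geq0$, $\theta\in[\theta_0,\theta_1]$ and $j\leq nm$ there are $j'\leq nm$ and $w\geq0$ with
\[
\err_m(f_j,t+s)\geq e^{-sw}\err_m(f_{j'},t),
\]
where $x=s^{-1}\log(j/j')$ satisfies $x\geq-M$ and $w+\theta x\leq g(\theta)+\epsilon$.
\end{lemma}

\begin{proof}
Choose $h_0\leq h_*$ with $Ch_0^{1/(1+\theta_1)}\leq\epsilon/2$, and put $M=2\log(r+1)/h_0$. For $s\geq h_0$ we divide $s$ into equal steps of length between $h_0/2$ and $h_0$. Iterating Lemma~\ref{lem:step} gives an ordered vector $\mu$ with $\err_m(f_j,t+s)\geq\err_m(\mu,t)$ and
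\[
\rank\mu\leq je^{Ms},\qquad\|\mu\|_1\leq1,\qquad\sum_i\mu_i^p\geq A:=j^{p\theta}e^{-ps(g(\theta)+\epsilon/2)} .
\]
Let $M'=(\gamma+2)/\theta_0$. By H\"older's inequality and $1-p=p\theta$, the indices $i\leq je^{-M's}$ contribute at most $j^{p\theta}e^{-ps(\gamma+2)}$ to the sum. This is at most $A/2$ for large $s$. The sum of $1/i$ over the remaining indices in the support of $\mu$ is at most $1+(M+M')s$. Hence one of them, say $j'$, satisfies
\[
j'\mu_{j'}^p\geq\frac{A}{2+2(M+M')s}.
\]
Define $w\geq0$ by $e^{-sw}=j'\mu_{j'}$. Then $\mu\geq e^{-sw}f_{j'}$ entrywise, which gives the inequality for $\err_m$. The rank bound gives $x\geq-M$. Since $j'\mu_{j'}^p=e^{-psw}(j')^{p\theta}$, taking logarithms yields
\[
w+\theta x\leq g(\theta)+\frac\epsilon2+\frac{1+\theta_1}{s}\log\big(2+2(M+M')s\big),
\]
and the last term is at most $\epsilon/2$ for large $s$.
\end{proof}

Each application of Lemma~\ref{lem:block} controls one linear combination of $w$ and $x$, whereas we need to control both. This is achieved by choosing $\theta$ anew in every interval.

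\begin{proposition}\label{prop:conv-err}
For every $\delta>0$ there is $t_0$, depending only on $L$ and $\delta$, such that
\[
\err_m(f_j,t)\geq e^{-t(I^+(z_j-\delta)+\delta)}\qquad\text{for all }t\geq t_0\text{ and }j\leq nm .
\]
\end{proposition}

\begin{proof}
We may assume that $\delta\leq1$. We may also assume that $z_j\geq\delta$, since otherwise the right-hand side is zero. Put $z=\min\{z_j-\delta,c\}$ and $E=I^+(z)=I^+(z_j-\delta)$. Then $0\leq E\leq\gamma$ and
\begin{equation}\label{eq:line}
g(\theta)\leq E+\theta z\qquad\text{for all }\theta\geq0 .
\end{equation}
Let $\epsilon=\delta/8$ and $\theta_1=2(\gamma+1)/\delta$, take $M$ from Lemma~\ref{lem:block}, and let $\theta_0=\epsilon/(1+c+M)$.

Divide $t$ into $K$ intervals of length $s=t/K$, where $K$ is fixed below. Starting from $f_j$, we apply Lemma~\ref{lem:block} once per interval. If the parameter $\theta$ is used in the $l$-th interval and the outcome is $(w_l,x_l)$, then by~\eqref{eq:line} the vector $a_l=(w_l-E-\epsilon,\,x_l-z)$ satisfies
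\begin{equation}\label{eq:halfplane}
\langle(1,\theta),a_l\rangle\leq0 .
\end{equation}
The inequalities $w_l\geq0$, $x_l\geq-M$ and $w_l+\theta x_l\leq\gamma+1$ show that $|a_l|\leq B$, where $B$ depends only on $L$ and $\delta$. In particular $B$ does not depend on $K$.

Let $\mathcal C\subset\R^2$ be the convex cone spanned by $(1,\theta_0)$ and $(1,\theta_1)$, and let $\mathcal C^\circ$ be its polar cone. Let $A_l=a_1+\dots+a_l$ and let $P_l$ be the projection of $A_l$ onto $\mathcal C$. Then $A_l-P_l\in\mathcal C^\circ$, and $|P_l|$ is the distance from $A_l$ to $\mathcal C^\circ$. In interval $l+1$ we choose $\theta\in[\theta_0,\theta_1]$ such that $P_l$ is a non-negative multiple of $(1,\theta)$. By~\eqref{eq:halfplane},
\[
|P_{l+1}|^2\leq|A_{l+1}-(A_l-P_l)|^2=|P_l+a_{l+1}|^2\leq|P_l|^2+B^2 .
\]
Thus $|P_K|\leq B\sqrt K$, and $\langle(1,\theta),A_K\rangle\leq(1+\theta_1)B\sqrt K$ for every $\theta\in[\theta_0,\theta_1]$. Fix $K$ with $(1+\theta_1)B/\sqrt K\leq\epsilon$, and let $t\geq Ks_0$. The averages $\bar w$ and $\bar x$ of the $w_l$ and $x_l$ then satisfy
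\[
\bar w-E+\theta(\bar x-z)\leq2\epsilon\qquad\text{for all }\theta\in[\theta_0,\theta_1].
\]
Taking $\theta=\theta_1$ and using $\bar w\geq0$ gives $\bar x\leq z+\delta/2\leq z_j-\delta/2$. Taking $\theta=\theta_0$ and using $\bar x\geq-M$ gives $\bar w\leq E+3\epsilon$.

The last flat vector has rank $j'=je^{-t\bar x}\geq ke^{\delta t/2}$. For large $t$ we conclude that
\[
\err_m(f_j,t)\geq e^{-t\bar w}\err_m(f_{j'},0)=e^{-t\bar w}(1-k/j')\geq e^{-t(E+\delta)} .\qedhere
\]
\end{proof}

\subsection{Ladder Protocols}\label{sec:ladder}

We now turn a state $\omega$ in~\eqref{eq:g-omega} into a control. Let $\omega=U\diag(\omega_a)U^*$ be faithful with rational eigenvalues $\omega_a=q_a/q$, where the $q_a$ are positive integers with sum $q$. Take the direct sum of a large number $b_*$ of copies of $X_U$, and label its levels by pairs $(\ell,a)$, where $1\leq\ell\leq b_*$ numbers the copy. We assign the level $(\ell,a)$ to \emph{rung} $\lceil\ell/q_a\rceil$. Every rung $i\leq b_*/q$ consists of $q$ levels, of which $q_a$ have second label $a$. The \emph{ladder} of $\omega$ is the average of the direct sum over all permutations that preserve each rung. It is an admissible generator for~\eqref{eq:relaxed}.

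Because of the averaging, the rung itself performs a Markov process. On a rung $i\leq b_*/q$ a jump of type $(a,b)$, where $a\neq b$, occurs at rate $(J_U)_{ab}\omega_b$, independently of $i$. It leads to a rung $\lceil\ell/q_a\rceil$ with $\lceil\ell/q_b\rceil=i$, and so the new rung $i'$ satisfies
\begin{equation}\label{eq:jump}
i'\leq(\omega_b/\omega_a)\,i+1 .
\end{equation}
Let $\mathcal N$ be the number of jumps in one unit of time, and let $F$ be the product of their factors $\omega_b/\omega_a$. For $k_1\geq1$ define
\[
Y=\log F+\log\big(1+(2q)^{\mathcal N}/k_1\big),\qquad\Lambda(\theta)=\log\mathbb E\,e^{\theta Y}.
\]
As $\mathcal N$ is Poisson distributed, $\Lambda$ is finite on $\R$. Dominated convergence and~\eqref{eq:g-omega} give
\begin{equation}\label{eq:cumulant}
\lim_{k_1\to\infty}\Lambda(\theta)=\log\mathbb E\,F^\theta=-g(\theta,\omega),
\end{equation}
and by convexity the convergence is locally uniform. We write $\Sigma_t$ for the sum of $\lfloor t\rfloor$ independent copies of $Y$.

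Weight which has reached the bottom of the ladder may climb up again. We prevent this by moving it to fresh cells at regular times.

\begin{lemma}\label{lem:ladder}
Let $k_0\geq k_1$ be an integer, let $t,\eta>0$, and let an initial weight be placed on finitely many rungs. There are a control of duration $t$ and a set of at most $nqk_0(t+1)$ levels, called the store, with the following property. If $i\leq k_0$, all the weight starting on rung $i$ ends in the store. If $i>k_0$, the fraction of it which does not is at most
\[
\mathbb P\big(\Sigma_t>\log(k_0/i)\big)+\eta .
\]
\end{lemma}

\begin{proof}
Run the ladder. At each of the times $0,1,\ldots,\lfloor t\rfloor$, swap each of the $qk_0$ levels on the first $k_0$ rungs with a level of a new, empty cell. These cells form the store. The jump rates are bounded, so by~\eqref{eq:jump} we can choose $b_*$ so large that a rung above $b_*/q$ is visited with probability at most $\eta$.

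Suppose that a unit interval starts on a rung $i>k_0$. All factors lie in $[1/q,q]$, so iterating~\eqref{eq:jump} shows that it ends on a rung at most
\[
F\,(i+q+q^2+\dots+q^{\mathcal N})\leq F\,\big(i+(2q)^{\mathcal N}\big)\leq i\,e^Y .
\]
The values of $Y$ in different unit intervals are independent. A path which starts on rung $i$ and is never stored therefore satisfies $k_0<ie^{\Sigma_t}$.
\end{proof}

Since $\err$ is an infimum over the size of the workspace, we may let $\eta\to0$, and we omit it below.

\begin{proposition}\label{prop:ach-err}
For every $\delta>0$ there is $t_0$, depending only on $L$ and $\delta$, such that the second inequality in~\eqref{eq:main-err} holds for all $\nu$, all $t\geq t_0$ and all $k\geq t_0t$.
\end{proposition}

\begin{proof}
Let $l_*=\lceil c/\delta\rceil$. For each $l=0,\ldots,l_*$ the number $I^+(l\delta)$ is finite. By its definition and~\eqref{eq:cumulant} we can choose $\theta_l\geq0$, a faithful state with rational spectrum, and $k_1$, such that the associated function $\Lambda_l$ satisfies
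\[
-\Lambda_l(\theta_l)-\theta_l\,l\delta\geq I^+(l\delta)-\delta/4 .
\]
The same $k_1$ can be used for all $l$. These finitely many choices depend only on $L$ and $\delta$.

We sort the levels $i$ of $\nu$ according to $z_i$. Those with $z_i\leq-\delta$ are put into cells at once. This takes at most $nke^{-\delta t}\leq k/2$ levels for large $t$. If $(l-1)\delta<z_i\leq l\delta$ with $0\leq l\leq l_*$, level $i$ is placed on rung $i$ of the $l$-th ladder. The levels with $z_i>l_*\delta$ are counted as errors. We run all ladders in parallel with $k_0=\lfloor k/(C_1t)\rfloor$, where the constant $C_1$ is so large that their stores together have at most $k/2$ levels. If $t_0$ is large and $k\geq t_0t$, then $k_0\geq k_1$.

By Lemma~\ref{lem:ladder} and Markov's inequality, the $l$-th ladder fails to store at most the fraction
\[
\big(ke^{l\delta t}/k_0\big)^{\theta_l}e^{\lfloor t\rfloor\Lambda_l(\theta_l)}\leq e^{-t(I^+(l\delta)-\delta/2)}
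\]
of its weight, for large $t$. By~\eqref{eq:bary} this weight is at most the sum of the $\pi_j$ with $z_j>(l-1)\delta$. For these $j$ we have $I^+(z_j+\delta)\leq I^+(l\delta)$. Likewise the discarded weight is at most the sum of the $\pi_j$ with $z_j>l_*\delta$, for which $I^+(z_j+\delta)=0$. Altogether
\[
\err(\nu,t,k)\leq(l_*+2)\,e^{\delta t/2}\sum_j\pi_je^{-tI^+(z_j+\delta)},
\]
which proves the claim for large $t$.
\end{proof}

\begin{proposition}\label{prop:ach-succ}
For every $\delta>0$ there is $t_0$, depending only on $L$ and $\delta$, such that the first inequality in~\eqref{eq:main-succ} holds for all $\nu$, all $t\geq t_0$ and all $k\geq1$.
\end{proposition}

\begin{proof}
Let $\epsilon=\delta/8$. The function $G(x)=\sum_j\pi_j\min\{1,x/j\}$ is concave and non-decreasing, with $G(0)=0$ and $G(i)=\nu_1+\dots+\nu_i$. We first show that for fixed $z\geq0$, and for $t$ and $k/t$ sufficiently large,
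\begin{equation}\label{eq:one-z}
1-\err(\nu,t,k)\geq G(ke^{tz})\,e^{-t(I^-(z)+5\epsilon)} .
\end{equation}
By Proposition~\ref{prop:g}~(i), the concavity of~\eqref{eq:g-omega} in $\theta$, and the minimax theorem,
\[
I^-(z)=\inf_\omega\max_{-1\leq\theta\leq0}[g(\theta,\omega)-\theta z],
\]
where $\omega$ runs over the faithful states of the port. So by~\eqref{eq:cumulant} there is a ladder with $\max_{-1\leq\theta\leq0}[-\Lambda(\theta)-\theta z]\leq I^-(z)+\epsilon$. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Since $(z-y)_+=\max_{-1\leq\theta\leq0}\theta(y-z)$, Fenchel duality identifies this maximum with $\inf_y[(z-y)_++\Lambda^*(-y)]$. Hence there is $y\in\R$ with
\[
(z-y)_++\Lambda^*(-y)\leq I^-(z)+2\epsilon .
\]
Put $k_0=\lfloor k/(nq(t+1))\rfloor$ and $i_*=\lfloor k_0\max\{1,e^{\lfloor t\rfloor(y-\epsilon)}\}\rfloor$, and place each level $i\leq i_*$ on rung $i$. By Lemma~\ref{lem:ladder} and the lower bound in Cram\'er's theorem~\cite[Thm.~2.2.3]{DZ}, the stored fraction of their weight is at least
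\[
\mathbb P\big(\Sigma_t\leq-\lfloor t\rfloor(y-\epsilon)\big)\geq e^{-t(\Lambda^*(-y)+\epsilon)}
\]
for large $t$. Moreover $i_*\geq ke^{t(y-2\epsilon)}$ for large $t$, so concavity gives $G(i_*)\geq e^{-t((z-y)_++2\epsilon)}G(ke^{tz})$. This proves~\eqref{eq:one-z}.

Next, there is a finite set $Z\subset[0,\infty)$ such that for every $\zeta\in\R$ some $z\in Z$ satisfies
\[
I^-(z)+(\zeta-z)_+\leq I^-(\zeta)+\epsilon .
\]
Indeed, $I^-(\zeta)-\zeta$ is non-increasing and bounded below by $g(-1)$, so one large point $z_*$ serves all $\zeta\geq z_*$. The point $0$ serves all $\zeta\leq0$, and a grid of mesh $\epsilon$ serves $[0,z_*]$. Taking $\zeta=z_j$ and summing over $j$, we obtain from~\eqref{eq:one-z}
\[
\sum_j\pi_je^{-tI^-(z_j)}\leq e^{\epsilon t}\sum_{z\in Z}G(ke^{tz})e^{-tI^-(z)}\leq|Z|\,e^{6\epsilon t}\big(1-\err(\nu,t,k)\big),
\]
provided that $t\geq t_1$ and $k\geq t_1t$ for a suitable $t_1$.

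If $k<t_1t$, we apply this with $k'=\lceil t_1t\rceil$ in place of $k$, which can only increase the left-hand side. The largest level carries at least the fraction $1/k'$ of the weight of the largest $k'$ levels, so we lose at most a factor $k'$. Since $|Z|k'\leq e^{2\epsilon t}$ for large $t$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:value}~(i) we have $\err_m(\nu,t,k)\geq\sum_j\pi_j\err_m(f_j,t,k)$ for every $m$. Hence Propositions~\ref{prop:conv-succ} and~\ref{prop:conv-err} give the second inequality in~\eqref{eq:main-succ} and the first in~\eqref{eq:main-err}. The other two are Propositions~\ref{prop:ach-succ} and~\ref{prop:ach-err}.
\end{proof}

\begin{remark}
The protocols use finitely many ladders, and their exponents are bounded in terms of $L$ and $\delta$. By the Poisson tail bound, paths with more than $C_2t$ jumps are negligible on this scale if the constant $C_2$ is large. So ladders with $ke^{O(t)}$ levels suffice. If $k$ does not exceed the dimension of the original system, this amounts to $O(t)$ workspace qubits.
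\end{remark}

\section{Consequences}\label{sec:consequences}

We keep Assumptions~\ref{it:fast} and~\ref{it:work}, except in Example~\ref{ex:workspace}.

\subsection{Product States}

Consider $N$ sites of dimension $d$, each in a faithful state with spectrum $\lambda$, together with a port in any fixed state. Let $\nu^{(N)}$ be the spectrum of this product state, and put
\[
\psi(\theta)=\log\|\lambda\|_{1/(1+\theta)}\qquad(\theta\geq-1).
\]
We denote by $\hat g$ the least concave majorant of $g$ on $[0,\infty)$.

\begin{corollary}\label{cor:iid}
Let $T>0$ and suppose that $N^{-1}\log k_N\to R\geq0$. Then
\[
\lim_{N\to\infty}-\tfrac1N\log\big(1-\err(\nu^{(N)},NT,k_N)\big)=\max_{-1\leq\theta\leq0}\big[Tg(\theta)+\theta R-\psi(\theta)\big].
\]
If moreover $R<\log d$ and $k_N/N\to\infty$, then
\[
\lim_{N\to\infty}-\tfrac1N\log\err(\nu^{(N)},NT,k_N)=\sup_{\theta\geq0}\big[T\hat g(\theta)+\theta R-\psi(\theta)\big].
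\]
\end{corollary}

\begin{proof}
We use the exponents of classical source coding, which follow from the method of types~\cite[Ch.~2]{CK}. Let $0\leq x<\log d$ and $j=e^{Nx+o(N)}$. The weight of the levels beyond $j$ is $e^{-NW^+(x)+o(N)}$, and the weight of the first $j$ levels is $e^{-NW^-(x)+o(N)}$, where
\[
W^+(x)=\sup_{\theta\geq0}[\theta x-\psi(\theta)],\qquad W^-(x)=\max_{-1\leq\theta\leq0}[\theta x-\psi(\theta)].
\]
The port changes ranks by at most a factor $n$ and does not affect these exponents. Both $W^+$ and $W^-$ are convex and continuous on $[0,\log d]$. The function $\psi$ is convex with slopes in $[0,\log d]$, so in the respective range of $\theta$
\begin{equation}\label{eq:biconj}
\max_{0\leq x\leq\log d}[\theta x-W^\pm(x)]=\psi(\theta).
\end{equation}

For the first limit, ``$\geq$'' follows from Proposition~\ref{prop:conv-succ}. Conversely, since $I^-$ is non-decreasing and $1$-Lipschitz, the sum in~\eqref{eq:main-succ} is at least $(\nu_1+\dots+\nu_j)e^{-tI^-(z_j)}$ for each $j$. Hence the upper limit is at most
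\[
\min_{0\leq x\leq\log d}\ \max_{-1\leq\theta\leq0}\big[W^-(x)+Tg(\theta)+\theta(R-x)\big].
\]
The minimax theorem and~\eqref{eq:biconj} give the claim.

For the second limit, note that $\sum_{l\geq j}\pi_l=j\nu_j+\sum_{i>j}\nu_i$ lies between $\sum_{i>j}\nu_i$ and $2\sum_{i>\lfloor j/2\rfloor}\nu_i$. It therefore has the exponent $W^+(x)$. The coefficients of $\pi_j$ in~\eqref{eq:main-err} are non-decreasing in $j$. We split the range of $x=N^{-1}\log j$ into short intervals and then let their length and $\delta$ tend to zero. By the continuity of $W^+$, and of $I^+$ on $[0,\infty)$, the limit exists and equals
\[
\min_{R\leq x\leq\log d}\Big[W^+(x)+TI^+\Big(\frac{x-R}T\Big)\Big]=\min_{0\leq x\leq\log d}\ \sup_{\theta\geq0}\big[W^+(x)+T\hat g(\theta)+\theta(R-x)\big].
\]
Here we used that replacing $g$ by $\hat g$ does not change $I^+$. The function $\hat g$ is continuous because $0\leq\hat g(\theta)\leq c\theta$. So the minimax theorem and~\eqref{eq:biconj} apply again.
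\end{proof}

For a maximally mixed register we have $\psi(\theta)=\theta\log d$, and $\hat g$ may be replaced by $g$, in agreement with~\eqref{eq:intro}.

\subsection{Purity and Fidelity}

Common objectives in optimal cooling are the largest eigenvalue and the purity of the final state~\cite{STK,Mal}. They correspond to the Schatten norms with exponents $\infty$ and $2$. For every $L$, their optimal values are determined to exponential order by convex problems on the port.

\begin{corollary}\label{cor:purity}
Let $1<p_*\leq\infty$ and $\theta_*=1/p_*-1$. Let $P_N$ be the supremum of $\|\rho(NT)\|_{p_*}$ over all workspaces and all solutions of~\eqref{eq:full} with initial spectrum $\nu^{(N)}$. Then
\[
\lim_{N\to\infty}\tfrac1N\log P_N=\min_{\theta_*\leq\theta\leq0}\big[\psi(\theta)-Tg(\theta)\big].
\]
\end{corollary}

\begin{proof}
For $\theta\geq\theta_*$ we have $\|\cdot\|_{p_*}\leq\|\cdot\|_p$, so Proposition~\ref{prop:conv-succ} gives ``$\leq$''. By H\"older's inequality $P_N\geq k^{\theta_*}(1-\err(\nu^{(N)},NT,k))$ for every $k$. Corollary~\ref{cor:iid} therefore bounds the lower limit from below by
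\[
\sup_{R\geq0}\ \min_{-1\leq\theta\leq0}\big[\psi(\theta)-Tg(\theta)+(\theta_*-\theta)R\big],
\]
and the minimax theorem finishes the proof.
\end{proof}

\subsection{Toy Models}

In the toy models of~\cite{CDC} the controls are restricted to permutations of a fixed basis. In general this makes the set of achievable derivatives smaller, already for the $\Lambda$-system~\cite[Ex.~6.2]{Mal}. For the following class of generators, which contains that system, the restriction does not change the cooling exponents.

\begin{proposition}\label{prop:toy}
Suppose that the Lindblad terms are the jumps $\sqrt{\kappa_{ij}}\,|i\rangle\langle j|$ for $i\neq j$, together with any diagonal matrices. Then for all $\theta\geq0$
\[
g(\theta)=\sup_x\sum_{i\neq j}\kappa_{ij}\,x_j\big(1-(x_j/x_i)^\theta\big),
\]
where $x$ runs over the positive probability vectors in $\R^n$. For $-1\leq\theta\leq0$ the same holds with an infimum. Moreover, Theorem~\ref{thm:main} remains true if the unitaries $U$ in the reduced system are restricted to permutations of the product basis.
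\end{proposition}

\begin{proof}
The function $\phi(u,v)=u^{-\theta}v^{1+\theta}$ is positively homogeneous, and it is convex for $\theta\geq0$. In an eigenbasis of $\omega$, Jensen's inequality gives
\[
\tr(\omega^{-\theta}V\omega^{1+\theta}V^*)=\sum_{a,b}|V_{ab}|^2\phi(\omega_a,\omega_b)\geq\phi\big(\tr(\omega VV^*),\tr(\omega V^*V)\big).
\]
For each of our Lindblad terms the right-hand side depends only on the diagonal $x$ of the marginal of $\omega$ on the port, and equality holds for $\omega=\diag(x)$. Hence $g(\theta,\omega)\leq g(\theta,\diag(x))$, which is the stated sum. For $-1\leq\theta\leq0$ the function $\phi$ is concave and the inequalities are reversed.

The vector $x$ does not depend on $\theta$. So all states $\omega$ in Section~\ref{sec:ladder} can be chosen diagonal on the port, and their ladders use only permutations.
\end{proof}

\subsection{Role of the Assumptions}

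The speed limits hold for every $m$ and $k$. The next two examples show that the upper bound in~\eqref{eq:main-err} needs the workspace as well as a condition on $k$.

\begin{example}\label{ex:workspace}
Let $n=3$ with the single Lindblad term $|1\rangle\langle2|$. Let the port and $N$ qubits be maximally mixed, and take $t=NT$ and $k=N^2$. By Proposition~\ref{prop:toy} we have $\sup g=\frac12$. So with a workspace the error exponent in Corollary~\ref{cor:iid} is $T/2-o(T)$ as $T\to\infty$.

Without a workspace there are $D=3\cdot2^N$ levels, and $\frac d{dt}\sum_a\log\nu_a\geq-D/3$ because $\sum_a(\Gamma_U)_a=D/3$. Hence the product of the $D-k$ smallest levels is at least $(e^{-t/3}/D)^D$. The inequality of arithmetic and geometric means gives an error of at least $(1-o(1))e^{-NT/3}$. The exponent is then at most $T/3$.
\end{example}

\begin{example}
Consider a qubit port with Lindblad terms $|0\rangle\langle1|$ and $\sqrt\kappa\,|1\rangle\langle0|$, where $0<\kappa<1$. We recall the argument behind the known cooling limit, cf.~\cite{CDC,Clivaz}. Here $(J_U)_{ba}\geq\kappa(J_U)_{ab}$. Along an ordered solution, the weight $\epsilon_l$ of the levels beyond $l$ therefore has non-negative derivative whenever $\nu_{l+1}\leq\kappa\nu_l$.

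Start from $f_j$ with $j>k$. Let $\nu^*$ be the probability vector proportional to $(1,\kappa,\ldots,\kappa^{j-1},0,\ldots,0)$, with tails $\epsilon^*_l$. At a positive maximum of $l\mapsto\epsilon_l^*-\epsilon_l$ we have $\nu_{l+1}\leq\nu^*_{l+1}\leq\kappa\nu_l^*\leq\kappa\nu_l$, so such a maximum cannot grow. Initially $\epsilon_l\geq\epsilon_l^*$ for all $l$, and so this remains true. Thus $\err(f_j,t,k)\geq(1-\kappa)\kappa^k$ for all $t$. An error which is exponentially small in $t$ requires $k$ to grow at least linearly in $t$.
\end{example}

\section{Worked Example}\label{sec:example}

We return to the port qubit of the introduction, and first allow general Bloch equations. Let the decay rate be $1$, let the excitation rate be $\kappa\in[0,1)$, and let the dephasing rate be arbitrary. Write $x$ for the ratio of the excited population to the ground state population. Proposition~\ref{prop:toy} gives
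\[
g(\theta)=\sup_{x>0}\frac{x(1-x^\theta)+\kappa(1-x^{-\theta})}{1+x}\qquad(\theta\geq0),
\]
with an infimum for $-1\leq\theta\leq0$. In particular, dephasing has no influence on the exponents.

Now let $\kappa=0$. For $\theta>0$ the maximizer is the unique solution $x\in(0,1)$ of $x^{-\theta}=1+\theta(1+x)$. In terms of $y=x^{-\theta}$ this equation reads
\[
\frac{\log y}{y-1}=\frac{\log(1/x)}{1+x}.
\]
Both sides are decreasing functions. The right-hand side equals $1$ at the solution $x_0\approx0.2785$ of $xe^{1+x}=1$. So $y$ and $\theta$ increase with $x\in(x_0,1)$, and we obtain the parametrization
\[
\theta=\frac{y-1}{1+x},\qquad g(\theta)=\frac{\theta x}y,\qquad g'(\theta)=\frac{x\log(1/x)}{(1+x)\,y}.
\]
The last expression decreases on $(x_0,1)$. Hence $g$ is concave on $[0,\infty)$, and $c=x_0$.

For $N$ maximally mixed qubits, time $NT$ and $k=2N^2$, Corollary~\ref{cor:iid} gives the error exponent
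\[
E(T)=\sup_{\theta\geq0}\,[\,Tg(\theta)-\theta\log2\,].
\]
It is positive exactly for $T>(\log2)/x_0\approx2.49$. Below this threshold the probability of success is exponentially small. Above it the optimal $\theta$ solves $Tg'(\theta)=\log2$, and $E(T)/T\to\frac12$ as $T\to\infty$.

Finally take $x=\frac12$. Then $y=4$ and $\theta=2$, with $g(2)=\frac14$ and $g'(2)=(\log2)/12$. This point is optimal for $T=12$, and
\[
E(12)=3-2\log2\approx1.61 .
\]
The corresponding state is $\omega=\diag(\frac23,\frac13)$. Its ladder has three levels per rung and sends rung $i$ to rung $\lceil i/2\rceil$ at rate $\frac13$. This is the halving strategy of the introduction, which therefore attains the optimal exponent among all controls.

\appendix

\section{Basic Properties of the Cooling Function}\label{app:g}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
(i): We have $g(\theta,\omega)=\tr(\omega\Gamma)-\sum_l\tr(\omega^{-\theta}V_l\omega^{1+\theta}V_l^*)$, so convexity and concavity follow from (T3). The function is invariant under unitaries on $\C^m$. Averaging over them replaces $\omega$ by $\omega_0\otimes\id/m$, where $\omega_0$ is the marginal on the port, and this can only improve the value. Finally $g(\theta,\omega_0\otimes\id/m)=g(\theta,\omega_0)$. For $\theta\leq0$ this is an infinitesimal form of the known stability of $p\to p$ norms of completely positive maps under adding an ancilla~\cite{DJKR}.

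(ii): By~\eqref{eq:g-omega}, $g(\cdot,\omega)$ is smooth and concave. It vanishes at $0$ and has slope $\tr(L(\omega)\log\omega)$ there. On $[-1,0]$ the function $g$ is thus concave and upper semicontinuous. It is finite because $\omega_a^{-\theta}\omega_b^{1+\theta}\leq\omega_a+\omega_b$, and hence it is continuous.

For $\theta>0$, the maximally mixed state gives $g(\theta)\geq0$, and $g(\theta,\omega)\leq\tr(\omega\Gamma)\leq\gamma$. Each quotient $g(\theta,\omega)/\theta$ is non-increasing in $\theta$, and so is their supremum. By (i) its supremum over $\theta>0$ is $c$. From $\log u\leq u$ we get
\[
\tr(L(\omega)\log\omega)=\sum_{a,b}(J_U)_{ab}\,\omega_b\log(\omega_a/\omega_b)\leq\tr(\omega\Psi(\id))\leq\gamma .
\]
Using $\log u\leq u-1$ instead bounds this expression by $\tr(\omega L(\id))$, so $c=0$ if $L(\id)=0$. Otherwise the state $\omega=\id/n+sL(\id)$ gives $s\tr(L(\id)^2)+O(s^2)$, which is positive for small $s>0$.

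(iii): By (ii), $I^+$ is infinite for $z<0$, at most $\gamma$ for $z\geq0$, and zero exactly for $z\geq c$. It is convex, lower semicontinuous and non-increasing, and hence continuous on $[0,\infty)$.

(iv): Monotonicity and the Lipschitz bound are clear. Concavity of $g(\cdot,\omega)$ gives $g(\theta)\leq\theta c$ for $\theta\leq0$, so $I^-(z)=0$ for $z\leq c$.

Conversely, suppose that $I^-(z)=0$. For $-1<\theta<0$ the function $g(\theta,\cdot)/\theta$ extends continuously to all states of the port, and it is concave. The sets on which it is at least $z$ are compact and non-empty, and they shrink as $\theta$ increases to $0$. Let $\omega$ belong to all of them. For $0<s<1$ the faithful state $\omega_s=(1-s)\omega+s\id/n$ satisfies $g(\theta,\omega_s)/\theta\geq(1-s)z$. Letting $\theta\to0$ and then $s\to0$ gives $c\geq z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ando} T.~Ando, \emph{Concavity of certain maps on positive definite matrices and applications to Hadamard products}, Linear Algebra Appl. 26 (1979), 203--241.

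\bibitem{BWS} V.~Bergholm, F.~K.~Wilhelm, and T.~Schulte-Herbr\"uggen, \emph{Arbitrary $n$-qubit state transfer implemented by coherent control and simplest switchable local noise}, arXiv:1605.06473.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Blackwell} D.~Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math. 6 (1956), 1--8.

\bibitem{Clivaz} F.~Clivaz, R.~Silva, G.~Haack, J.~Bohr Brask, N.~Brunner, and M.~Huber, \emph{Unifying paradigms of quantum refrigeration: A universal and attainable bound on cooling}, Phys. Rev. Lett. 123 (2019), 170605.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

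\bibitem{DJKR} I.~Devetak, M.~Junge, C.~King, and M.~B.~Ruskai, \emph{Multiplicativity of completely bounded $p$-norms implies a new additivity result}, Comm. Math. Phys. 266 (2006), 37--63.

\bibitem{CDC} G.~Dirr, F.~vom Ende, and T.~Schulte-Herbr\"uggen, \emph{Reachable sets from toy models to controlled Markovian quantum systems}, Proc. 58th IEEE Conf. Decision and Control (2019), 2322--2329.

\bibitem{Duda} J.~Duda, \emph{Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding}, arXiv:1311.2540.

\bibitem{FBB} P.~Faist, M.~Berta, and F.~Brand\~ao, \emph{Thermodynamic capacity of quantum processes}, Phys. Rev. Lett. 122 (2019), 200601.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{LAMA} J.~B.~Larsen, T.~Albash, A.~B.~Magann, and C.~Arenz, \emph{Trajectory-independent speed limits for controlled open quantum systems}, arXiv:2603.13090.

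\bibitem{Lieb} E.~H.~Lieb, \emph{Convex trace functions and the Wigner--Yanase--Dyson conjecture}, Adv. Math. 11 (1973), 267--288.

\bibitem{Mal} E.~Malvetti, \emph{Provably time-optimal cooling of Markovian quantum systems}, arXiv:2403.05285.

\bibitem{Red} E.~Malvetti, G.~Dirr, F.~vom Ende, and T.~Schulte-Herbr\"uggen, \emph{Reduced control systems on symmetric Lie algebras}, arXiv:2307.13664.

\bibitem{Cool} E.~Malvetti, F.~vom Ende, G.~Dirr, and T.~Schulte-Herbr\"uggen, \emph{Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control}, arXiv:2308.00561.

\bibitem{Nak} B.~Nakibo\u{g}lu, \emph{The sphere packing bound for DSPCs with feedback \`a la Augustin}, IEEE Trans. Commun. 67 (2019), 7456--7467.

\bibitem{NGP} M.~Navascu\'es and L.~P.~Garc\'ia-Pintos, \emph{Nonthermal quantum channels as a thermodynamical resource}, Phys. Rev. Lett. 115 (2015), 010405.

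\bibitem{SMW} L.~J.~Schulman, T.~Mor, and Y.~Weinstein, \emph{Physical limits of heat-bath algorithmic cooling}, Phys. Rev. Lett. 94 (2005), 120501.

\bibitem{Sion} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math. 8 (1958), 171--176.

\bibitem{STK} S.~E.~Sklarz, D.~J.~Tannor, and N.~Khaneja, \emph{Optimal control of quantum dissipative dynamics: Analytic solution for cooling the three-level $\Lambda$ system}, Phys. Rev. A 69 (2004), 053408.

\bibitem{UK} R.~Uzdin and R.~Kosloff, \emph{Speed limits in Liouville space for open quantum systems}, EPL 115 (2016), 40003.

\end{thebibliography}

\end{document}
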